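\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}
\mainmatter
\title{An Exact Convergence Criterion for Asynchronous Distributed Learning Based on Parameter Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exact Criterion for Asynchronous Parameter Exchanges}
\institute{}
\maketitle

\begin{abstract}
In asynchronous parameter averaging, each machine applies a local operation to an outdated copy of a shared parameter, and a master averages the latest results. For affine operations whose average has a unique fixed point, we prove that this scheme converges under all delays if and only if the serial algorithm applying one randomly drawn operation per step is exponentially stable in first moment. The two rates then coincide. The criterion contains the Chazan--Miranker theorem. Away from the critical case, it extends to machines with stable local variables and, locally, to smooth operations. We deduce that on generic, fully observed matrix factorization problems of rank at least three with enough users per machine, bounded delays make the global minimizers unstable for every stepsize, and that an alignment step restores local convergence for small stepsizes. We also give a least-squares problem on which asynchronous ADMM diverges for every penalty. In both negative results the delays depend on the stepsize, and machines may read the shared parameter out of order.
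\end{abstract}

\section{Introduction}

When a training set is spread over $M$ machines, learning usually amounts to minimizing an objective of the form
\begin{equation}
\label{eq:opt}
\loss(v,x)=\sum_{i=1}^M \pi_i\,\loss_i(v_i,x),\qquad \pi_i>0,\quad \sum_{i=1}^M\pi_i=1,
\end{equation}
where $x\in\R^d$ is shared and $v_i$ stays on machine $i$. Joshi, Iutzeler and Amini \cite{JIA} proposed to let every machine work at its own pace from a possibly outdated copy of $x$, while a master averages the last parameter received from each of them. For gradient steps on smooth convex losses without local variables, they obtained convergence under arbitrary bounded delays, with a stepsize that does not depend on the bound. They suggested that the analysis carries over to other local operations, among them the Alternating Direction Method of Multipliers (ADMM). They also applied the scheme to matrix factorization, which their theorem does not cover.

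This raises a basic question: \emph{for which local operations does parameter averaging converge whatever the delays?} Later work allows unbounded delays and proximal steps \cite{MIM}, and there are results of the same kind for momentum methods \cite{PZH}. These are sufficient conditions, in the tradition of the asynchronous convergence theorem \cite{BT}. A necessary and sufficient condition is classical when each machine updates one coordinate of a linear iteration $x\leftarrow Ax+b$. By the theorem of Chazan and Miranker \cite{CM}, the matrix of absolute values of $A$ must then have spectral radius below one. When every machine updates the whole vector, no basis is distinguished, and we know of no such criterion.

In this paper, we show that \emph{worst-case delays behave like random sampling}. Let $A_1,\dots,A_M$ be the linear parts of the local operations, draw $i_1,i_2,\dots$ independently according to $\pi$, and set
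\begin{equation}
\label{eq:rho}
\rho=\lim_{n\to\infty}\big(\mathbb E\,|A_{i_n}\cdots A_{i_1}|\big)^{1/n}.
\end{equation}
For gradient steps on quadratic losses, $\rho$ is the growth rate of the expected distance between two runs of serial Stochastic Gradient Descent (\texttt{SGD}) that use the same samples. For affine operations whose average has a unique fixed point, we prove that averaging converges under all delays if and only if $\rho<1$, and that $\rho$ is then exactly the worst rate per epoch. If $\rho>1$, one periodic sequence of bounded delays makes it diverge from almost every starting point.

The criterion shows that the delay-independent guarantee of \cite{JIA} extends neither to matrix factorization nor to ADMM. For generic fully observed ratings, rank at least three and enough users per machine, the rotational symmetry of the factorization forces $\rho>1$ at the global minimizers, \emph{however small the stepsize}. Aligning the factors with a reference removes this obstruction. For ADMM, we give one strongly convex problem with $\rho>1$ for every penalty. These two negative results are proved in the delay model of \cite{JIA}, which allows reads out of order. The delays that they use depend on the stepsize and may be very large.

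The quantity \eqref{eq:rho} is known in wavelet theory as the $1$-radius, or mean spectral radius \cite{Jia,Wang}. Protasov described it through extremal norms and Minkowski sums \cite{Pro97} and related it to invariant cones \cite{Pro10}, and we use both ideas. Moment growth rates of this type also govern the stability and the tails of \texttt{SGD} \cite{WME,GSZ}. Our contribution is the link with asynchronous computation and its consequences.

Section~\ref{sec:strategy} describes the strategy and proves the criterion. Section~\ref{sec:appli} applies it to gradient steps, matrix factorization and ADMM.

\section{Asynchronous Distributed Strategy}
\label{sec:strategy}

We first fix the delay model and collect three facts on the $1$-radius. We then prove the criterion, without and with local variables. Throughout, $|\cdot|$ denotes the Euclidean norm and the associated operator norm.

\subsection{Description}
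\label{sec:descr}

Machine $i$ holds an operation $T_i:\R^d\to\R^d$, such as a gradient step or a full pass over its data. We write $\Tb=\sum_i\pi_iT_i$. As in the experiments of \cite{JIA}, the first step is synchronous.

\medskip
\noindent\textbf{Asynchronous averaging update rule}\hrulefill\\
(\textbf{Initialization}) $w_i^1=T_i(x^0)$ for all $i$, and $x^1=\Tb(x^0)$.\\
At time $k\ge1$, machine $i_k$ delivers a result computed from $x^{s_k}$, with $s_k\le k$:\\
(\textbf{Local step}) $w_{i_k}^{k+1}=T_{i_k}(x^{s_k})$, and $w_j^{k+1}=w_j^k$ for $j\ne i_k$.\\
(\textbf{Master step}) $x^{k+1}=\sum_j\pi_jw_j^{k+1}$.\\[-2mm]
\hrule
\medskip

The sequence $(i_k,s_k)$ is the \emph{schedule}. We call it
\begin{itemize}
\item \emph{admissible} if every machine delivers infinitely often and $s_k\to\infty$;
\item \emph{periodic} if it is admissible and $(i_k,k-s_k)$ is eventually periodic, so that its delays are bounded as in \cite{JIA};
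\item \emph{in order} if the times read by each machine are nondecreasing.
\end{itemize}
Following \cite{BT,MIM}, we measure progress in epochs. Let $k_0=0$, and let $k_{n+1}$ be the first time from which on all the stored $w_i$ have been computed from averages $x^s$ with $s\ge k_n$. These times are finite for an admissible schedule.

Our lower bounds rest on the following observation. If $y_1,\dots,y_M$ are past averages, then $M$ consecutive deliveries, in which machine $i$ reads $y_i$, make $\sum_i\pi_iT_i(y_i)$ the current average. We call this value a \emph{node} with children $y_1,\dots,y_M$. A schedule can therefore evaluate any tree of nodes.

Let $S$ be a set of words of length $n$ over $\{1,\dots,M\}$. From an average $y$, first compute the node $\Tb(y)$. For words $\omega$ of length $n$, put $y_\omega=\Tb(y)$ if $\omega\in S$ and $y_\omega=y$ otherwise. Then compute $y_\omega=\sum_i\pi_iT_i(y_{\omega i})$ for the shorter words, by decreasing length, and call $\Phi_S(y)$ the value of the empty word. Repeating this \emph{block} from $y=x^0$ gives a periodic schedule whose iterates include all the points $\Phi_S^j(x^0)$.

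Suppose that $\Tb(x^\star)=x^\star$ and that $T_i$ has Jacobian $A_i$ at $x^\star$. Write
\[
B_i=\pi_iA_i,\qquad B_{i_1\cdots i_n}=B_{i_1}\cdots B_{i_n},\qquad \Bb=\sum_iB_i,\qquad C=\Bb-I .
\]
Then $\Phi_S(x^\star)=x^\star$ and, by the chain rule,
\begin{equation}
\label{eq:jac}
\Phi_S'(x^\star)=J_S:=\Bb^{\,n}+\sum_{\omega\in S}B_\omega C .
\end{equation}

\subsection{The $1$-radius}

In view of local variables, we consider a finite or countable family $(B_a)$ of $d\times d$ matrices with $\sum_a|B_a|<\infty$, and we define $B_\omega$, $\Bb$, $C$ and $J_S$ as above. The sums $\beta_n=\sum_{|\omega|=n}|B_\omega|$ are submultiplicative, so
\[
\rho:=\lim_n\beta_n^{1/n}=\inf_n\beta_n^{1/n}.
\]
This \emph{radius} is unchanged by transposition or by a change of basis. It equals \eqref{eq:rho} when $B_i=\pi_iA_i$.

The family is \emph{irreducible} if it has no common invariant subspace other than $\{0\}$ and the whole space. In a suitable basis, any family is block triangular with irreducible diagonal blocks, which we call its \emph{factors}. Its radius is the largest of the radii $\rho_V$ of the factors $V$. Indeed, $\rho\ge\rho_V$ is clear. Conversely, rescaling the basis makes the off-diagonal blocks arbitrarily small, whence $\rho^n\le\sum_V\beta_n(V)$ for every $n$.

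The first lemma is essentially from \cite{Pro97}.

\begin{lemma}
\label{lem:norm}
For every $r>\rho$ there are norms $N$ and $\|\cdot\|$ such that, for all $x$ and all bounded families $(x_a)$,
\begin{equation}
\label{eq:norms}
\sum_aN(B_ax)\le rN(x),\qquad \Big\|\sum_aB_ax_a\Big\|\le r\sup_a\|x_a\| .
\end{equation}
If the family is irreducible, there is a norm $N$ that satisfies the first inequality with $r=\rho$.
\end{lemma}

\emph{Proof.} The norm $N(x)=\sum_{n\ge0}r^{-n}\sum_{|\omega|=n}|B_\omega x|$ satisfies the first inequality. Let $N'$ be the same norm for the transposed family, and let $\|\cdot\|$ be its dual. Then $\langle u,\sum_aB_ax_a\rangle\le\sum_aN'(B_a^\top u)\|x_a\|\le rN'(u)\sup_a\|x_a\|$, which is the second inequality.

Now scale $N$ to have maximum $1$ on the unit sphere and let $r\downarrow\rho$. A subsequence converges to a nonzero seminorm satisfying the first inequality with $r=\rho$. Its kernel is invariant, hence trivial if the family is irreducible. \qed

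\medskip
The next lemma turns growth of norms into an unstable eigenvalue. Traces play a similar role for the joint spectral radius in \cite{CZ}.

\begin{lemma}
\label{lem:trace}
Suppose that $C$ is nonzero on a factor $V$ with $\rho_V>1$. This holds in particular if $\rho>1$ and $C$ is invertible. Then there are $n\ge1$ and a finite set $S$ of words of length $n$ such that $J_S$ has an eigenvalue of modulus larger than $1$.
\end{lemma}

\emph{Proof.} Let $\mathfrak A$ be the algebra spanned by the $B_\omega$, the empty word included. It is spanned by a finite set $\mathcal W$ of words, say of length at most $\ell$. Let $\mathfrak I$ be the two-sided ideal of $\mathfrak A$ generated by $C$. For $X\in\mathfrak A$, write $X_V$ for its diagonal block on $V$. We claim that
\[
\tr(B_\mu XB_\nu C)=0\ \text{ for all }\mu,\nu\in\mathcal W\quad\Longrightarrow\quad X_V=0 .
\]
The hypothesis means that $\tr(XZ)=0$ for all $Z\in\mathfrak I$. Since $Z(XZ)^j\in\mathfrak I$, all positive powers of $XZ$ have zero trace. Hence $XZ$ and $ZX$ are nilpotent.

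Suppose that $X_Vv\ne0$. The vectors of $V$ annihilated by $\mathfrak I$ form an invariant subspace, which is proper because $C_V\neq0$, and is therefore trivial. So $\{Z_VX_Vv:Z\in\mathfrak I\}$ is a nonzero invariant subspace, and it equals $V$. Thus $Z_VX_Vv=v$ for some $Z\in\mathfrak I$, which contradicts nilpotency. The claim follows.

By finite dimension, there is $\kappa$ such that $|X_V|\le\kappa\sum_{\mu,\nu\in\mathcal W}|\tr(B_\mu XB_\nu C)|$ on $\mathfrak A$. Put $t_n=\sum_{|\omega|=n}|\tr(B_\omega C)|$. Summing over $X=B_\omega$ with $|\omega|=n$ gives
\[
\rho_V^{\,n}\le\kappa\,(\#\mathcal W)^2\max_{n\le j\le n+2\ell}t_j .
\]
Hence $t_n>2d$ for some $n\ge1$. Sorting the words by the sign of $\tr(B_\omega C)$, we find finite sets $S_+$ and $S_-$ with $\tr J_{S_+}-\tr J_{S_-}>2d$. One of these two traces exceeds $d$ in absolute value. \qed

\medskip
The last lemma is the source of instability at flat minima. Its invariant cones are those of Protasov's criterion \cite{Pro10}.

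\begin{lemma}
\label{lem:flat}
If the family is irreducible and $\dim\ker C\ge2$, then $\rho>1$.
\end{lemma}

\emph{Proof.} Suppose that $\rho\le1$. By Lemma~\ref{lem:norm}, some norm satisfies $\sum_aN(B_ax)\le N(x)$. Let $u\in\ker C^\top$ have dual norm $1$, and consider the nonzero convex cone $K_u=\{x:\langle u,x\rangle=N(x)\}$. For $x\in K_u$,
\[
N(x)=\langle u,x\rangle=\sum_a\langle u,B_ax\rangle\le\sum_aN(B_ax)\le N(x),
\]
so every $B_ax$ belongs to $K_u$. The span of $K_u$ is thus invariant, and by irreducibility $K_u$ has nonempty interior. For $u\neq u'$, the set $K_u\cap K_{u'}$ lies in a hyperplane, so the two interiors are disjoint. As $\dim\ker C^\top\ge2$, we obtain uncountably many disjoint nonempty open sets, which is impossible. \qed

\subsection{Consistency criterion}

We begin with affine operations. Here $\rho$ is given by \eqref{eq:rho}, and $e^k=x^k-x^\star$.

\begin{assumption}[on the operations]
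\label{hyp:aff}
Each $T_i$ is affine, with linear part $A_i$, and $\Tb$ has a unique fixed point $x^\star$.
\end{assumption}

\begin{theo}[Exact criterion]
\label{th:main}
Under Assumption~\ref{hyp:aff}, the following are equivalent.
\begin{itemize}
\item[a.] $x^k\to x^\star$ for every admissible schedule and every $x^0$.
\item[b.] $\rho<1$.
\item[c.] There are a norm $N$ and $r<1$ such that $\sum_i\pi_iN(A_ix)\le rN(x)$ for all $x$.
\item[d.] There is a constant $c$ with the following property. For every periodic schedule that is in order, if $x^0=x^\star$ and every delivered parameter is perturbed by at most $\varepsilon$, then $|e^k|\le c\,\varepsilon$ for all $k$.
\end{itemize}
When they hold, the worst rate per epoch over all admissible schedules and starting points is
\[
\max\ \limsup_{n\to\infty}\Big(\sup_{k\ge k_n}|e^k|\Big)^{1/n}=\rho .
\]
If $\rho>1$, there is a periodic schedule under which $(x^k)$ is unbounded for every $x^0$ outside a proper affine subspace.
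\end{theo}

\emph{Proof.} Assumption~\ref{hyp:aff} means that $C$ is invertible. Lemma~\ref{lem:norm} gives (b)$\Rightarrow$(c), and iterating (c) gives $\rho\le r$.

\emph{Sufficiency.} Let $\rho<r<1$, and take $\|\cdot\|$ from Lemma~\ref{lem:norm}. For $k\ge1$ we have $e^k=\sum_iB_ie^{\tau_i(k)}$, where $\tau_i(k)<k$ is the time read to compute $w_i^k$. By \eqref{eq:norms},
\begin{equation}
\label{eq:contr}
\|e^k\|\le r\max_i\|e^{\tau_i(k)}\| .
\end{equation}
Induction on $k$ gives $\|e^k\|\le\|e^0\|$. Induction on $n$ then gives $\|e^k\|\le r^n\|e^0\|$ for $k\ge k_n$. This proves (a), and shows that the rate is at most $\rho$. Perturbations add a term $c'\varepsilon$ to \eqref{eq:contr}, so that $\|e^k\|\le c'\varepsilon/(1-r)$ when $e^0=0$. This proves (d), even for arbitrary schedules.

\emph{(a)$\Rightarrow$(b), and the rate.} Let generation $0$ consist of $x^0$ and $x^1$. Let generation $n+1$ consist of one node for each $M$-tuple of members of generation $n$. Computing the generations one after another is an admissible schedule. Once the first member of generation $n+1$ is available, all stored parameters come from generation $n$ or later. By induction, the members of generation $n$ therefore appear at times $k\ge k_n$.

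Put $v=x^1-x^0=Ce^0$. For every set $S$ of words of length $n$, generation $n$ contains the point $x^\star+\Bb^{\,n}e^0+\sum_{\omega\in S}B_\omega v$. Sorting the words by the sign of one coordinate of $B_\omega v$, and choosing the best coordinate, shows that this generation has diameter at least $\frac1d\sum_{|\omega|=n}|B_\omega v|$.

Since $\beta_n\ge\rho^n$, some vector $v$ of the canonical basis satisfies $\sum_{|\omega|=n}|B_\omega v|\ge\rho^n/d$ for infinitely many $n$. With $e^0=C^{-1}v$ we get, for these $n$,
\[
\sup_{k\ge k_n}|e^k|\ge\frac{\rho^n}{2d^2}.
\]
So the rate is at least $\rho$, and (a) fails if $\rho\ge1$.

\emph{(d)$\Rightarrow$(b).} Compute one node $y_\omega$ for each word of length at most $n$, by decreasing length and, within each length, in lexicographic order. The nodes of length $n$ have all their children equal to $x^0=x^\star$, and the other nodes have children $y_{\omega i}$. Since $\omega\mapsto\omega i$ is increasing, this schedule is in order. Complete it with cyclic deliveries without delay.

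Perturb the $M$ deliveries of node $\omega$ by the same vector $\eta_\omega$. The last node is then $x^\star+\sum_{|\omega|\le n}B_\omega\eta_\omega$. Some basis vector $u$ satisfies $\sum_{|\omega|\le n}|B_\omega^\top u|\ge\frac1d\sum_{j\le n}\beta_j$. Taking $\eta_\omega$ of norm $\varepsilon$ along $B_\omega^\top u$ yields an error of at least $\frac\varepsilon d\sum_{j\le n}\rho^j$. This is unbounded in $n$ if $\rho\ge1$.

\emph{Divergence.} If $\rho>1$, take $S$ from Lemma~\ref{lem:trace}. Then $\Phi_S^j(x^0)-x^\star=J_S^je^0$, which is unbounded for $e^0$ outside a proper subspace. \qed

\medskip
The proof in \cite{JIA} uses the fact that each operation is nonexpansive. By (c), what matters is contraction \emph{on average}, in some norm. By (d), reading in order does not enlarge the class of operations for which errors are controlled independently of the delays.

For $M=d$, $\pi_i=1/d$ and $T_i(x)=d\,u_iu_i^\top(Ax+b)$, where $(u_i)$ is the canonical basis, the update rule is chaotic relaxation. Then $\beta_n$ is comparable to the sum of the entries of the $n$-th power of the matrix $(|A_{jl}|)$. We thus recover the condition of \cite{CM}.

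We turn to nonlinear operations. Say that a set of equilibria is \emph{destabilized} if there are a periodic schedule and a neighborhood $\cU$ of this set such that, from almost every starting point in $\cU$, the iterates leave $\cU$. We use a standard fact, familiar from the avoidance of saddle points \cite{Lee}, in a form that does not require invertibility.

\begin{lemma}
\label{lem:repel}
Let $\Phi$ be $C^1$ near a fixed point, where its Jacobian $J$ has an eigenvalue of modulus larger than $1$. Then, for some neighborhood $\cU$ of this point, the points whose forward orbit stays in $\cU$ form a null set.
\end{lemma}

\emph{Proof.} Split the space as $E_s\oplus E_u$, according to whether the eigenvalues have modulus at most $1$ or not. Choose norms and $1<p<q$ such that $\|Js\|\le p\|s\|$ on $E_s$ and $\|Ju\|\ge q\|u\|$ on $E_u$, and use their maximum on the sum. Let $\cU$ be a closed ball on which $\Phi-J$ is $\epsilon$-Lipschitz, with $p+\epsilon<q-\epsilon$.

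Suppose that two points of $\cU$ differ by $s+u$ with $\|s\|\le\|u\|$. Their images differ by $s'+u'$ with $\|s'\|\le(p+\epsilon)\|u\|$ and $\|u'\|\ge(q-\epsilon)\|u\|$. The condition thus persists, and if $u\neq0$ the two orbits cannot both stay in $\cU$. The set of points that stay is closed and meets each translate of $E_u$ at most once. It is null by Fubini's theorem. \qed

\begin{theo}[Smooth operations]
\label{th:smooth}
Let the $T_i$ be $C^1$ near a fixed point $x^\star$ of $\Tb$, with Jacobians $A_i$ at $x^\star$. If $\rho<r<1$, there is a constant $c$ such that, for $x^0$ close enough to $x^\star$ and for every admissible schedule, $|e^k|\le c\,r^n|e^0|$ whenever $k\ge k_n$. If the hypothesis of Lemma~\ref{lem:trace} holds, then $x^\star$ is destabilized.
\end{theo}

\emph{Proof.} Apply Lemma~\ref{lem:norm} with some $r'\in(\rho,r)$. On a small $\|\cdot\|$-ball around $x^\star$, the first-order remainder of each $T_i$ is at most $(r-r')\|x-x^\star\|$. So \eqref{eq:contr} holds on this ball, the iterates remain in it, and we conclude as before. The second claim follows from \eqref{eq:jac} and Lemmas~\ref{lem:trace} and~\ref{lem:repel}. \qed

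\subsection{Local variables}

Suppose now that machine $i$ keeps a variable $v_i$, which is never outdated. Each time it reads an average $x$, including at initialization, it performs
\[
v_i\leftarrow F_iv_i+G_ix+c_i\qquad\text{and delivers}\qquad w_i=E_iv_i .
\]
As in $\ell_1$ robust control \cite{KP}, the relevant object is the impulse response
\[
B_{(i,l)}=\pi_iE_iF_i^{\,l}G_i,\qquad 1\le i\le M,\quad l\ge0 .
\]
Let $\rho$ and $C$ refer to this family.

\begin{theo}[Local variables]
\label{th:local}
Suppose that each $F_i$ has spectral radius below $1$ and that $C$ is invertible, so that there is a unique equilibrium $(x^\star,v^\star)$. If $\rho<1$, then $x^k\to x^\star$ for every admissible schedule and every starting point. If $\rho>1$, there is a periodic schedule under which, for each $v^0$, the sequence $(x^k)$ is unbounded for every $x^0$ outside a proper affine subspace.
\end{theo}

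\emph{Proof.} Translate the equilibrium to the origin. Let $\rho<r<1$. Up to a term that depends on $v^0$ and tends to zero, $x^k=\sum_{i,l}B_{(i,l)}y_{i,l}$. Here $y_{i,l}$ is the average read by machine $i$, $l$ updates before its latest one, or $0$ if there is no such update. By \eqref{eq:norms}, $\|x^k\|\le r\max_{s<k}\|x^s\|+O(1)$, so $(x^k)$ is bounded. For fixed $(i,l)$ the time read tends to infinity, and the large values of $l$ contribute uniformly little. Hence $\limsup\|x^k\|\le r\limsup\|x^k\|$, and $x^k\to0$.

Let $\rho>1$, and take $S$ from Lemma~\ref{lem:trace}. Its words only use letters with $l<l_0$, for some $l_0$. Merge the other letters of machine $i$ into $B_{(i,\infty)}=\sum_{l\ge l_0}B_{(i,l)}$. This leaves $\Bb$ and $J_S$ unchanged. To compute a node with children $y_{i,l}$, let each machine $i$ read $y_{i,\infty}$ in $h$ consecutive updates, and then read $y_{i,l_0-1},\dots,y_{i,0}$. As $h\to\infty$, the result tends to $\sum B_{(i,l)}y_{i,l}$ and the dependence on the previous $v_i$ vanishes.

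The block of Section~\ref{sec:descr}, built on this finite alphabet, is a linear map $\mathbf J_h$ of the pair $(y,v)$, and
\begin{equation}
\label{eq:limit}
\mathbf J_h\longrightarrow\begin{pmatrix}J_S&0\\ \ast&0\end{pmatrix}\qquad\text{as }h\to\infty .
\end{equation}
Fix a circle centered at $0$, of radius larger than $1$, that avoids the spectrum of $J_S$ and leaves one of its eigenvalues outside. The spectral projector of $\mathbf J_h$ for the exterior of this circle converges. The first component of its limit is the corresponding nonzero projector of $J_S$, applied to $y$.

The first block starts from $y=x^0$ and $v_i=F_iv_i^0+G_ix^0$. For large $h$, the projection of this pair is therefore a nonconstant affine function of $x^0$. Where it is nonzero, the orbit under $\mathbf J_h$ is unbounded. So is $(x^k)$, since bounded averages would keep the $v_i$ bounded. \qed

\section{Applications}
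\label{sec:appli}

We now examine three local steps considered in \cite{JIA}: the gradient step (Section~\ref{sec:grad}), its use for matrix factorization (Section~\ref{sec:mf}), and ADMM (Section~\ref{sec:admm}).

\subsection{Asynchronous Distributed Gradient}
\label{sec:grad}

Let $T_i(x)=x-\gamma\nabla\loss_i(x)$ with $\gamma>0$. Let $H_i$ be the Hessian of $\loss_i$ at a stationary point $x^\star$ of $\loss$, and put $\Hb=\sum_i\pi_iH_i$. Then $A_i=I-\gamma H_i$ and $C=-\gamma\Hb$.

\begin{corollary}
\label{cor:step}
Let the $\loss_i$ be quadratic, not necessarily convex, with $\Hb\succ0$. Set $\Lambda=\max_{x\ne0}\sum_i\pi_i|H_ix|^2/\langle x,\Hb x\rangle$. The stepsizes for which the algorithm converges under all admissible schedules and from all starting points are those for which \texttt{SGD} satisfies $\rho<1$. They form an interval $(0,\gamma^\star)$, with $2/\Lambda\le\gamma^\star\le2/|\Hb|$.
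\end{corollary}

\emph{Proof.} The first claim is Theorem~\ref{th:main}. With a fixed norm, condition (c) is open in $\gamma$. It passes to smaller stepsizes because $I-t\gamma H_i=(1-t)I+tA_i$. For $\gamma<2/\Lambda$ it holds in the Euclidean norm, since
\[
\Big(\sum_i\pi_i|A_ix|\Big)^2\le\sum_i\pi_i|A_ix|^2\le|x|^2-\gamma(2-\gamma\Lambda)\langle x,\Hb x\rangle .
\]
Finally, $\beta_n\ge|(I-\gamma\Hb)^n|$ gives the upper bound. \qed

\medskip
For convex $L$-smooth losses we have $\Lambda\le L$, so this interval contains the range $(0,2/L)$ of \cite{JIA}. It can be much larger. In dimension one, with uniform weights and curvatures $M-1,1,\dots,1$, the stepsize $\gamma=1$ gives $\rho=1-2/M$, whereas $2/L=2/(M-1)$. At a minimum with flat directions, on the contrary, there may be no safe stepsize.

\begin{corollary}
\label{cor:flat}
Let the $\loss_i$ be $C^2$. Suppose that the $H_i$ have an irreducible invariant subspace on which $\Hb$ is nonzero and has a kernel of dimension at least two. Then, for every $\gamma>0$, the hypothesis of Lemma~\ref{lem:trace} holds and $x^\star$ is destabilized.
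\end{corollary}

\emph{Proof.} The $B_i$ have the same invariant subspaces as the $H_i$. Apply Lemma~\ref{lem:flat} on the given subspace, and then Theorem~\ref{th:smooth}. \qed

\subsection{Asynchronous Distributed Gradient for Matrix Factorization}
\label{sec:mf}

As in \cite{JIA}, the rating matrix is split by rows and $\pi_i=1/M$. Machine $i$ holds the ratings $R_i\in\R^{n_{\rm u}\times m}$ of $n_{\rm u}$ users for $m$ items, and their factor $P_i\in\R^{n_{\rm u}\times K}$. The item factor $Q\in\R^{m\times K}$ is shared. We take all ratings to be observed, and
\[
\loss_i(P_i,Q)=\|R_i-P_iQ^\top\|_F^2+a\|P_i\|_F^2+b\|Q\|_F^2,\qquad a,b>0 .
\]
The loss of \cite{JIA} corresponds to $a=\lambda m$ and $b=\lambda n_{\rm u}$. The best user factor is $P_i(Q)=R_iQ(Q^\top Q+aI)^{-1}$. With $\Sigma_i=R_i^\top R_i$, it gives
\[
f_i(Q)=\min_{P_i}\loss_i(P_i,Q)=a\tr\big(\Sigma_i(QQ^\top+aI)^{-1}\big)+b\|Q\|_F^2 .
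\]
Let $f$ and $\Sigma$ be the averages of the $f_i$ and of the $\Sigma_i$, and let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $\Sigma$. We consider two local steps.
\begin{itemize}
\item The \emph{reduced step} solves for $P_i$ and delivers $T_i(Q)=Q-\gamma\nabla f_i(Q)$.
\item The \emph{joint step} is $(P_i,w_i)\leftarrow(P_i,Q)-\gamma\nabla\loss_i(P_i,Q)$. This is the step of \cite{JIA}, with the full local gradient.
\end{itemize}

Both steps commute with right multiplication by orthogonal $K\times K$ matrices. This symmetry can be removed by Procrustes alignment, which is used for distributed eigenspace estimation in \cite{CBD}. Given a reference $Z_0$ with $K$ columns, and $Z$ of the same size with $Z^\top Z_0$ invertible, set $\Pi(Z)=ZO$, where $O$ is the orthogonal polar factor of $Z^\top Z_0$.

\begin{theo}[Matrix factorization]
\label{th:mf}
Let $M\ge2$ and $n_{\rm u}\ge m>K\ge3$. For almost every rating matrix such that $\sigma_K^2>ab$, the global minimizers of $f$ form one orbit $\Gamma=\{Q^\star O:O^\top O=I\}$, and the following hold.
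\begin{itemize}
\item[a.] With the reduced step, $\Gamma$ is destabilized for every $\gamma>0$. If $\gamma<1/(2b)$, there are a periodic schedule and $\delta>0$ such that, from almost every starting point in $\R^{m\times K}$, $\limsup_kf(x^k)\ge\min f+\delta$.
\item[b.] With the joint step, the set of global minimizers of \eqref{eq:opt} is destabilized for every $0<\gamma<\sqrt b/(2\sigma_1\sqrt a)$.
\item[c.] Let the reference $Z_0$ be such that $Q^{\star\top}Z_0$ is invertible. There is $\gamma_0>0$ such that, for $0<\gamma<\gamma_0$, the aligned reduced steps $T_i\circ\Pi$ converge to $\Pi(Q^\star)$, linearly in the number of epochs, from a neighborhood of $\Gamma$ and for every admissible schedule.
\end{itemize}
\end{theo}

The condition $\sigma_K^2>ab$ says that the optimal factor has rank $K$. In (a), the margin $\delta$ is the same however close to $\Gamma$ the algorithm starts.

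We first record some properties of $\Pi$. It is smooth and constant on orbits. It takes its values in the linear space $\cS=\{Z:Z^\top Z_0\text{ is symmetric}\}$, and it is the identity where $Z^\top Z_0$ is symmetric positive definite. It is therefore a submersion into $\cS$. At a point $Z^\star=\Pi(Z^\star)$, its differential $\Pi'$ is a projection onto $\cS$ that vanishes on $\cN=\{Z^\star\Omega:\Omega^\top=-\Omega\}$. By a dimension count, $\ker\Pi'=\cN$.

\begin{lemma}
\label{lem:orbit}
Let $\Phi$ be a $C^1$ map with $\Phi(ZO)=\Phi(Z)O$ for all orthogonal $O$. Let $Z^\star$ be a fixed point of rank $K$, where the Jacobian $J$ has an eigenvalue of modulus larger than $1$. Then the conclusion of Lemma~\ref{lem:repel} holds for a neighborhood of the whole orbit of $Z^\star$.
\end{lemma}

\emph{Proof.} Take $Z_0=Z^\star$, and let $\Psi$ be the restriction of $\Pi\circ\Phi$ to $\cS$. Near the orbit we have $\Pi\circ\Phi=\Psi\circ\Pi$, so $\Pi'J=\Psi'\Pi'$ at $Z^\star$. Since $J$ is the identity on $\cN=\ker\Pi'$, the map $\Pi'$ sends an unstable complex eigenvector of $J$ to one of $\Psi'$. Apply Lemma~\ref{lem:repel} to $\Psi$, and take preimages under the submersion $\Pi$. \qed

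\medskip
\emph{Proof of Theorem~\ref{th:mf}.} For almost all ratings, the $\sigma_j$ are positive and distinct. We work in an eigenbasis of $\Sigma$.

\emph{Step 1: the minimizers.} Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $QQ^\top$, so that $s_j=0$ for $j>K$. The trace inequality for symmetric matrices \cite{Theo} gives
\[
f(Q)\ge\sum_j\Big(\frac{a\sigma_j^2}{s_j+a}+bs_j\Big),
\]
with equality exactly when $QQ^\top=\operatorname{diag}(s_j)$. The right-hand side is minimal only for $s_j=\sigma_j\sqrt{a/b}-a>0$, $j\le K$. We fix these values. The minimizers then form the orbit of $Q^\star=\binom D0$, where $D=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_K})$.

Let $W=(Q^\star Q^{\star\top}+aI)^{-1}=\operatorname{diag}(\nu_j)$. Then $a\sigma_j^2\nu_j^2=b$ for $j\le K$, and $\nu_l=1/a$ for $l>K$. For a direction $U$, put $E=Q^\star U^\top+UQ^{\star\top}$. Differentiating $f$ twice,
\begin{align*}
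\langle U,\Hb U\rangle&=2a\tr(\Sigma WEWEW)+2\langle bI-aW\Sigma W,UU^\top\rangle\\
&=2b\sum_{j,l\le K}\nu_lE_{jl}^2+2\sum_{j\le K<l}\nu_j(\sigma_j^2-\sigma_l^2)\,U_{lj}^2 .
\end{align*}
Hence $\Hb\succeq0$, and its kernel is $\cN=\{Q^\star\Omega:\Omega^\top=-\Omega\}$. Let $\cP$ be the orthogonal projector onto $\cN$.

\emph{Step 2: two operators that do not commute.} Set
\[
X=\cP H_1\cP,\qquad Y=\cP H_1(I-\cP)H_1\cP .
\]
We show that $XY\ne YX$ for almost all ratings. Put $\Delta=\Sigma_1-\Sigma$. Since $\nabla f(Q^\star)=0$, we have $G:=\nabla f_1(Q^\star)=-2aW\Delta WQ^\star$. Differentiating $\nabla f_1(Q^\star O)=GO$ at $O=I$ gives
\[
H_1(Q^\star\Omega)=G\Omega .
\]

For a symmetric $K\times K$ matrix $\Xi$, let $X_\Xi$ be the self-adjoint operator on $\cN$ with quadratic form $Q^\star\Omega\mapsto\tr(\Omega^\top\Xi\Omega)$. If $X_\Xi=0$, any two eigenvalues of $\Xi$ sum to zero, so $\Xi=0$ because $K\ge3$. The $X_\Xi$ thus form a space of dimension $K(K+1)/2>\dim\cN$. Commuting self-adjoint operators are simultaneously diagonalizable, so \emph{the $X_\Xi$ do not all commute}.

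Let $\Delta'$ be the upper left $K\times K$ block of $\Delta$, and let $\Delta''$ be the block below it. On $\cN$ we have $X=X_{Q^{\star\top}G}$, and $Q^{\star\top}G$ is an invertible linear function of $\Delta'$ with symmetric values. The last $m-K$ rows $G''$ of $G$ are an invertible linear function of $\Delta''$. As the elements of $\cN$ vanish on these rows, $Y=Y_0+X_{G''^\top G''}$, where $Y_0$ depends only on $\Delta'$.

Suppose that $X$ and $Y$ commute for all symmetric $\Delta$. Subtracting the case $\Delta''=0$ shows that every $X_\Xi$ commutes with every $X_{gg^\top}$, $g\in\R^K$. By linearity all the $X_\Xi$ commute, which is false. For each fixed $\Sigma$, the commutator is therefore a nonzero polynomial in $\Delta$, and it is nonzero almost everywhere. For standard Gaussian ratings, the $\Sigma_i$ are independent Wishart matrices, which have a density since $n_{\rm u}\ge m$. As $M\ge2$, the pair $(\Sigma,\Delta)$ has a density as well. The claim follows from Fubini's theorem.

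\emph{Step 3: proof of (a).} The $H_i$ are symmetric, so $\R^{m\times K}$ is an orthogonal sum of irreducible invariant subspaces. Each of them is preserved by $\cP$, which is a polynomial in $\Hb$. On one of them, $X$ and $Y$ do not commute. On this subspace $\cP$ has rank at least two, and $\cP\ne I$ because $Y\neq0$. So Corollary~\ref{cor:flat} applies. For every $\gamma>0$, Lemma~\ref{lem:trace} then provides a block map $\Phi=\Phi_S$ with an unstable eigenvalue. By Lemma~\ref{lem:orbit}, $\Gamma$ has a neighborhood $\cU$ such that the set $\mathcal Z$ of points whose orbit stays in $\cU$ is null. Thus $\Gamma$ is destabilized.

Now let $\alpha=1-2\gamma b>0$, and put $g_i(Q,a)=\tr(Q^\top\Sigma_iQ(Q^\top Q+aI)^{-1})$. Since $f_i=\tr\Sigma_i-g_i+b\|\cdot\|_F^2$,
\[
T_i(tQ)/t=\alpha Q+\gamma t^{-2}\nabla_Qg_i(Q,a/t^2).
\]
As $t\to\infty$, this tends to $\alpha Q$ in $C^1$ on compact sets of matrices of rank $K$. Every node of the block, rescaled in the same way, thus tends to a positive multiple of $Q$. So $\det\Phi'$ is not identically zero. As $\Phi$ is real-analytic, it is a local diffeomorphism almost everywhere, and preimages of null sets are null.

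Outside the null set $\bigcup_j\Phi^{-j}(\mathcal Z)$, the iterates are outside $\cU$ infinitely often. Since $f$ is coercive, $f\ge\min f+\delta$ outside $\cU$ for some $\delta>0$.

\emph{Step 4: proof of (b).} Keep the same block, but repeat each delivery $h$ times with the same read. After $h$ joint steps that read $Q$, the user factor is
\[
P_i(Q)+(P_i-P_i(Q))\,\Theta(Q)^h,\qquad\Theta(Q)=I-2\gamma(Q^\top Q+aI).
\]
The bound on $\gamma$ puts the eigenvalues of $\Theta(Q^\star)$ in $(0,1)$. Moreover, $\nabla f_i(Q)=\nabla_Q\loss_i(P_i(Q),Q)$.

Regard the block as a map of the stacked matrix $Z=(Q;P_1;\dots;P_M)$. It commutes with the orthogonal group and fixes the minimizer $Z^\star$, and its Jacobian there satisfies \eqref{eq:limit}. For large $h$, Lemma~\ref{lem:orbit} applies. Finally, the initialization $(Q^0,P^0)\mapsto(Q^0,P^1)$ fixes the orbit of $Z^\star$ and is a diffeomorphism near it, because $\Theta$ is invertible. This gives (b), on a smaller neighborhood.

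\emph{Step 5: proof of (c).} Replace $Q^\star$ by $\Pi(Q^\star)$, and take $H_i$, $\cN$ and $\cP$ at this point. It is a fixed point of the average of the $T_i\circ\Pi$, whose Jacobians are $A_i\Pi'$. The seminorm $p(U)=\|(I-\cP)U\|_F$ is a norm on $\cS$, and $p(\Pi'U)=p(U)$. Let $\mu$ be the least positive eigenvalue of $\Hb$. There is a constant $c$, independent of $\gamma$, such that for $U\in\cS$
\begin{align*}
\sum_i\pi_i\,p(A_iU)^2&=p(U)^2-2\gamma\langle U,\Hb U\rangle+\gamma^2\sum_i\pi_i\,p(H_iU)^2\\
&\le(1-2\gamma\mu+c\gamma^2)\,p(U)^2 .
\end{align*}
For small $\gamma$ there is therefore $r<1$ with $\sum_i\pi_i\,p(A_i\Pi'U)\le r\,p(U)$ for all $U$. Also, $\|A_i\Pi'U\|_F=O(p(U))$. Hence $\beta_{n+1}=O(r^n)$ and $\rho<1$, so Theorem~\ref{th:smooth} applies. The starting point enters only through $\Pi(x^0)$, so the basin contains a neighborhood of $\Gamma$. \qed

\subsection{Asynchronous Distributed ADMM}
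\label{sec:admm}

In consensus ADMM with penalty $1/\gamma$, machine $i$ keeps a scaled multiplier $u_i$. On reading $x$, it performs
\[
p_i=\operatorname{prox}_{\gamma\loss_i}(x-u_i),\qquad u_i\leftarrow u_i+p_i-x,\qquad w_i=p_i+u_i,
\]
and the master averages the $w_i$ with equal weights. The synchronous method converges on strongly convex quadratic problems for every $\gamma>0$. Existing asynchronous variants enforce a bound on the delays, and may add a proximal term at the master \cite{ZK,CHLW}. The next result shows that tuning the penalty cannot replace such safeguards.

Let $z_1,\dots,z_{64}$ be the columns of the $32\times32$ identity matrix and of an orthogonal matrix $\mathsf H$ with entries $\pm1/\sqrt{32}$. On $\R^{32}\times\R$, define
\begin{equation}
\label{eq:admm}
\loss_i(y,t)=\tfrac12\langle z_i,y\rangle^2+25\,t^2,\qquad i=1,\dots,64 .
\end{equation}
The average Hessian is $\operatorname{diag}(I/32,50)$, so the problem is strongly convex.

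\begin{theo}[ADMM]
On problem \eqref{eq:admm}, for every $\gamma>0$, there is a periodic schedule under which asynchronous ADMM is unbounded for almost every $x^0$, whatever the initial multipliers.
\end{theo}

\emph{Proof.} Put $\mathsf R_i=(I+\gamma H_i)^{-1}$. In terms of the old multiplier, the step reads $w_i=(2\mathsf R_i-I)(x-u_i)$ and $u_i\leftarrow(I-\mathsf R_i)(u_i-x)$. With $v_i=(u_i,w_i)$, the matrix $F_i$ has spectral radius below $1$, and
\[
B_{(i,l)}=\tfrac1{64}(2\mathsf R_i-I)(I-\mathsf R_i)^l,\qquad C=-\gamma\Hb .
\]
By Theorem~\ref{th:local}, it suffices to show that $\rho>1$. On the last coordinate, the radius is $\sum_{i,l}|B_{(i,l)}|=|1-50\gamma|$. This settles the case $\gamma>1/25$.

Let $\gamma\le1/25$, and restrict to $\R^{32}$. There $\mathsf R_i=I-\theta z_iz_i^\top$ with $\theta=\gamma/(1+\gamma)$. Put $g=\theta(1-\theta)\le\gamma$. For a unit vector $y$, set $c_i=\langle z_i,y\rangle$. Using $\sqrt{1-s}\ge1-s(1+s)/2$ on $[0,1]$,
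\begin{align*}
64\sum_{l\ge0}|B_{(i,l)}y|&=\sqrt{1-4gc_i^2}+g(1-\gamma^2)|c_i|\\
&\ge1+g\big[(1-\gamma^2)|c_i|-2(1+4\gamma)c_i^2\big].
\end{align*}
We have $\sum_ic_i^2=2$. Moreover, $1\le\|\mathsf H^\top y\|_1\|\mathsf H^\top y\|_\infty\le\|\mathsf H^\top y\|_1\|y\|_1/\sqrt{32}$, so $\sum_i|c_i|=\|y\|_1+\|\mathsf H^\top y\|_1\ge2\cdot32^{1/4}$. Therefore
\[
\sum_{i,l}|B_{(i,l)}y|\ge r:=1+\frac g{32}\big[32^{1/4}(1-\gamma^2)-2(1+4\gamma)\big].
\]
The bracket is at least $2.37-2.32>0$. Iterating gives $\beta_n\ge r^n$, so $\rho\ge r>1$. \qed

\section{Conclusion}

For affine operations with a unique equilibrium, asynchronous parameter averaging converges under all delays exactly when random sampling of the same operations is exponentially stable in first moment, and the two rates agree. This determines the delay-independent stepsizes for strongly convex least squares. It also shows that bounded delays can destabilize matrix factorization for every stepsize and ADMM for every penalty, and that alignment repairs the first failure locally.

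Our unstable schedules without perturbations read out of order, so they do not apply to protocols such as that of \cite{MIM}, where a machine always restarts from the current average. An exact criterion for unperturbed schedules that are in order remains to be found. So do a treatment of the case $\rho=1$ under bounded delays and the size of the smallest destabilizing delay.

\end{document}
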